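# Counting New Factors in High-Dimensional Factor Models without an Eigenvalue Gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

To decide whether a structural break has created new factors, existing procedures count the factors on each side of the break, which requires a gap in the eigenvalues. This paper shows that the change in the number of factors can be estimated exactly even if the numbers themselves are not identified. The panel may contain a background with any number of factors of any strengths, provided that its covariance matrix changes by at most a bounded factor. The other factors may change their loadings and variances freely, provided that they are sufficiently strong and overlap little with background factors of intermediate strength. The estimator is an integer-valued index of two sample covariance matrices. It needs a lower bound $n$ on the regime lengths but not the break date. For $N$ sub-Gaussian, serially dependent series with bounded average variance, its error probability is exponentially small in $n$ if these conditions hold over a wide enough range of strengths above $N/n$. The order $N/n$ cannot be improved, the overlap condition cannot be dropped, and no rule based on the pre- and post-break eigenvalues alone can achieve the same.

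**JEL Classification:** C13, C38, C52

**Keywords:** High-dimensional Model, Index of a Pair of Projections, Number of Factors, Structural Break, Weak Factors

## 1 Introduction

After a large economic disruption, users of factor models want to know whether a new source of comovement has appeared. Did the Great Recession create a financial factor, or did familiar factors become more volatile and load differently? Stock and Watson (2012) find no evidence of a new factor. Cheng, Liao, and Schorfheide (2016, henceforth CLS) find one factor before the break and two or three after it. CLS call a change in loadings a type-1 instability and an increase in the number of factors a type-2 instability. They separate the two by estimating the pre- and post-break numbers of factors, $r_a$ and $r_b$.

This strategy presupposes that $r_a$ and $r_b$ are well defined, whereas empirical scree plots often decline without a clear gap. Suppose that the pre-break factors have strengths $N/2,N/4,N/8,\ldots$, down to the idiosyncratic level. In one scenario the variance of every factor doubles. In another, a new pervasive factor of strength $N$ appears and the weakest factor, which is negligible, vanishes. The two scenarios have identical scree plots before the break and identical scree plots after it. Counting eigenvalues cannot tell them apart, however large the sample.

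The main contribution of this paper is to show that $r_b-r_a$ can be identified and estimated without $r_a$ and $r_b$. The usual theory assumes that there are no factors of intermediate strength. We allow any number of them and assume instead that they are stable: their covariance matrix changes by at most a bounded factor, and their loadings overlap little with those of the factors that do change. The numbers $r_a$ and $r_b$ then depend on an arbitrary cutoff, but their difference does not.

Our estimator starts from a smoothed count of the factors in each regime. The difference of these counts is biased, because many intermediate factors drift across the cutoff when their variances move. We measure the drift by the eigenvalue phases of a unitary matrix and subtract it. The corrected difference is always an integer, so it is unaffected by estimation errors that are small in operator norm. This remains true if those errors would add up to a large error in either count.

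We prove three results.

1. Under the stability and overlap conditions, $r_b-r_a$ is identified (Theorem 1). The relation between the old and new loadings of the changing factors is unrestricted, so the loading changes may be of any size.
2. For sub-Gaussian data the estimator is exactly right, except with exponentially small probability, if the conditions hold above the strength level $N/n$ (Theorem 2). Here $n$ is a lower bound on the regime lengths. The number of factors may grow, and $N$ and $T$ need not be related otherwise.
3. Subsample eigenvalues are insufficient, the level $N/n$ is optimal in order, and some overlap condition is needed once the number of changing factors is logarithmic in the range of strengths (Theorem 3).

The constants in our sufficient conditions are very conservative. The paper contains no simulations or empirical work, and it does not provide a test for small type-1 changes.

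Our work is related to three literatures. The first determines the number of factors, e.g., Bai and Ng (2002), Onatski (2010), and Ahn and Horenstein (2013). Li, Li, and Shi (2017) let this number grow, and Onatski (2012) and Bai and Ng (2023) study weaker factors. All of these papers separate the factor eigenvalues from the remaining ones.

The second literature studies breaks. The closest papers are CLS and Duan, Bai, and Han (2026), who classify breaks by comparing the numbers of factors in adjacent and pooled regimes. Baltagi, Kao, and Wang (2017), Koo, Wong, and Zhong (2024), and Gurdogan and Menz (2026) also work with finitely many pervasive factors. Wang and Yao (2017) allow an unrestricted covariance matrix, but in their two-sample problem the matrices differ by a fixed-rank term and $N$ is smaller than one of the sample sizes.

The third literature is index theory, from which we borrow the main device. Avron, Seiler, and Simon (1994) study the difference in dimension of two projections whose own dimensions are infinite, and Manuilov (2013) weakens the requirement that they be projections. Integer invariants obtained from the logarithm of a product of unitary matrices go back to Exel and Loring (1991) and are used in physics by Loring and Hastings (2010). What is new here, to our knowledge, is that the number of new factors is such an invariant, together with the statistical theory.

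Section 2 sets out the model and the identification condition. Section 3 defines the estimator, and Section 4 discusses its implementation. Section 5 contains the theorems, and Section 6 concludes. All proofs are in the Appendix.

## 2 A Factor Model with an Unrestricted Background

We observe $X_t\in\mathbb R^N$ for $t=1,\ldots,T$. The break date $T_0$ is unknown, but we know an integer $n\le\min(T_0,T-T_0)$. Throughout, $\|\cdot\|$ is the operator or Euclidean norm, $\preceq$ is the positive semidefinite order, and $A+t$ stands for $A+tI$.

For positive semidefinite $A,B$ and $\kappa>0$, let $\Delta_\kappa(A,B)$ be the smallest $\delta\ge0$ such that

$$e^{-\delta}(A+\kappa)\preceq B+\kappa\preceq e^{\delta}(A+\kappa). \tag{2.1}$$

This is a metric. It measures proportional changes in the variances of all linear combinations of the series and discounts variances below $\kappa$.

### 2.1 The Data Generating Process

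The model that we have in mind is

$$X_t=\Lambda_aF_t+u_t\quad(t\le T_0),\qquad X_t=M(\Lambda_b\bar F_t+u_t)\quad(t>T_0). \tag{2.2}$$

Here $\Lambda_j$ is $N\times r_j$ for $j\in\{a,b\}$, and the factors have identity covariance matrices. The *background* $u_t$ has covariance matrix $\Omega$, which is not required to have bounded eigenvalues. It may contain any number of further factors. The matrix $M$ is close to the identity and lets all loadings move slightly, including those in the background. The parameter of interest is

$$s=r_b-r_a .$$

The formal assumptions require (2.2) to be correct only up to a constant $K\ge1$.

**Assumption A.** There are positive semidefinite $\Sigma_a,\Sigma_b$ with $\operatorname{tr}\Sigma_j\le KN$ such that every $n\times N$ matrix $Z$ of consecutive observations from regime $j$ satisfies:

(i) $\mathbb E\exp(\operatorname{tr}B'Z)\le\exp\{K\operatorname{tr}(B\Sigma_jB')/2\}$ for all $n\times N$ matrices $B$;

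(ii) $\Pr(\|Zw\|^2<n\,w'\Sigma_jw/K)\le Ke^{-n/K}$ for all $w\in\mathbb R^N$. □

Assumption A permits serial dependence and time-varying volatility. For example, consider zero-mean Gaussian data such that $\operatorname{Var}(X_t)\succeq\Sigma_j/K'$ and the stacked window has covariance matrix at most $K'I_n\otimes\Sigma_j$. Then (i) is immediate, and (ii) holds with $K=16K'^2$ by the lower tail bound of Laurent and Massart (2000, Lemma 1).

**Assumption B.** $\|M-I\|\le0.01$, and

$$\Delta_\kappa(\Sigma_a,\ \Omega+\Lambda_a\Lambda_a')\le\log K,\qquad \Delta_\kappa(\Sigma_b,\ M(\Omega+\Lambda_b\Lambda_b')M')\le\log K.\quad\square$$

Under Assumption B the variances and correlations of the background factors may all change at the break, up to a bounded factor. Components with eigenvalues of order $\kappa$ may change arbitrarily and need not be included in $\Omega$. In particular, the standard approximate factor model corresponds to $\Omega=0$ and $\kappa\ge1$.

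### 2.2 Identification of the Number of New Factors

A stable factor can be listed in $\Omega$ or in both $\Lambda_a$ and $\Lambda_b$, so $r_a$ and $r_b$ are not identified. To identify their difference, we need the changing factors to be distinguishable from the background.

Fix $\ell>0$ and an integer $J\ge1$. Let $t_i=\kappa e^{i\ell}$ for $i=0,\ldots,J$, and let $\lambda=t_J$. We call $[t_{i-1},t_i]$ the $i$-th *band* of strengths. Define

$$G_j(t)=t\,\Lambda_j'(\Omega+t)^{-1}\Lambda_j. \tag{2.3}$$

Roughly, $G_j(t)$ is what remains of $\Lambda_j'\Lambda_j$ after removing the components of the loadings along background factors stronger than $t$. It increases in $t$. Band $i$ is *clean* if, for $j=a,b$,

$$G_j(t_i)\succeq t_iI\qquad\text{and}\qquad G_j(t_{i-1})\succeq0.99\,G_j(t_i). \tag{2.4}$$

The first condition places the changing factors above the band. The second limits their overlap with the background factors inside the band. Neither restricts the number of background eigenvalues in the band, and neither relates $\Lambda_b$ to $\Lambda_a$.

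**Assumption ID.** More than $J/2$ of the bands are clean. □

**Proposition 1.** *Suppose $G_j(\lambda)\succeq\lambda I$ for $j=a,b$. Then Assumption ID holds in either of the following cases:*

*(a) $G_j(\kappa)\succeq0.99\,G_j(\lambda)$ for $j=a,b$;*

*(b) $G_j(\kappa)\succeq\gamma\,G_j(\lambda)$ for $j=a,b$ and some $\gamma\in(0,1)$, and $J>200(r_a+r_b)\log(1/\gamma)$.*

*Moreover, there is a universal $c>0$ with the following property. If the column space of $\Lambda_j$ is uniformly distributed and $r_j+\operatorname{tr}[\Omega(\Omega+\kappa)^{-1}]\le cN$, then the inequality in (a) holds for that $j$ with probability at least $1-2e^{-cN/2}$.*

Case (a) allows many changing factors with small overlap, and it is automatic if $\Omega=0$. Case (b) allows substantial overlap if few factors change. In that case stable factors can be assigned to $\Omega$, so that they do not count toward $r_a+r_b$.

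## 3 Index Estimation

### 3.1 Smoothed Factor Counts

For a positive semidefinite matrix $A$, define

$$S_i(A)=\frac1\ell\int_{t_{i-1}}^{t_i}A(A+t)^{-1}\frac{dt}{t}=I-\frac{\log(A+t_i)-\log(A+t_{i-1})}{\ell}. \tag{3.1}$$

This transformation maps eigenvalues far below the band to almost zero and eigenvalues far above it to almost one. Inside the band it is approximately linear in the logarithm of the eigenvalue. Thus $\operatorname{tr}S_i(A)$ is a smoothed number of factors.

### 3.2 The Index

For real symmetric $p$ and $q$, let $\phi_1,\ldots,\phi_N\in(-\pi,\pi]$ be the phases of the eigenvalues of the unitary matrix $e^{2\pi\mathrm iq}e^{-2\pi\mathrm ip}$. Define

$$\operatorname{ind}(p,q)=\operatorname{tr}q-\operatorname{tr}p-\frac1{2\pi}\sum_{k=1}^N\phi_k. \tag{3.2}$$

The determinant of that matrix equals both $e^{2\pi\mathrm i\operatorname{tr}(q-p)}$ and $e^{\mathrm i\sum\phi_k}$, so the index is an integer.

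A factor that moves from far below the band to far above it adds about one to the trace. Its phase makes a full turn and does not register. A factor that moves a little within the band contributes equally to the trace and to the phase term, and it cancels. In the example of Section 1, the trace difference is about one in both scenarios. The phase term is about one in the first scenario and about zero in the second.

We combine the bands by taking a median:

$$\mathcal I(A,B)=\operatorname*{median}_{1\le i\le J}\ \operatorname{ind}\big(S_i(A),S_i(B)\big). \tag{3.3}$$

### 3.3 Estimation with Unknown Break Date

Let $\widehat\Sigma(t)=n^{-1}\sum_{v=t-n+1}^{t}X_vX_v'$, and put $\widehat\Sigma_a=\widehat\Sigma(n)$ and $\widehat\Sigma_b=\widehat\Sigma(T)$. The estimators of $s$ and $T_0$ are

$$\widehat s=\mathcal I(\widehat\Sigma_a,\widehat\Sigma_b),\qquad \widehat T_0\in\operatorname*{arg\,max}_{n\le t\le T-n}\Delta_\kappa\big(\widehat\Sigma(t),\widehat\Sigma(t+n)\big). \tag{3.4}$$

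The estimator $\widehat s$ uses only the two end windows. Our results for it therefore continue to hold if the transition between the windows is gradual or involves several breaks.

## 4 Practical Guidance for Implementation

The estimator requires the eigendecompositions of $\widehat\Sigma_a$ and $\widehat\Sigma_b$ and one further eigenvalue calculation per band. All calculations can be done in the span of the $2n$ observations. No upper bound on the number of factors is needed.

Under the trimming recommended by CLS, one can take $n=\lfloor0.15T\rfloor$. For series with variances of order one, a natural lower level is $\kappa=\max(1,N/n)$. The upper level $\lambda$ states how strong a changing factor is supposed to be. The estimand is the net number of factors that cross the range from $\kappa$ to $\lambda$, and it can differ across ranges.

If $\lambda/\kappa\to\infty$, one can let both $\ell$ and $J$ diverge, for instance like $\sqrt{\log(\lambda/\kappa)}$. This removes the need to know $K$. It is useful to report $\max_k|\phi_k|$ for each band, since the index can change only when a phase passes through $\pi$.

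## 5 Asymptotic Theory

### 5.1 Identification and Consistency

The first theorem is deterministic and does not involve the dimensions.

**Theorem 1.** *Suppose Assumption ID holds and $\|M-I\|\le0.01$. Let $A$ and $B$ be positive semidefinite with*

$$\Delta_\kappa(A,\ \Omega+\Lambda_a\Lambda_a')\le\delta,\qquad\Delta_\kappa(B,\ M(\Omega+\Lambda_b\Lambda_b')M')\le\delta .$$

*If $\ell\ge400(1+\delta)$, then $\mathcal I(A,B)=r_b-r_a$.*

Take $A=\Sigma_a$ and $B=\Sigma_b$. If $\ell\ge400(1+\log K)$, it follows that all representations satisfying Assumptions B and ID have the same value of $r_b-r_a$.

Theorem 1 asks for the covariance matrices only up to a constant factor. Sample covariance matrices deliver this accuracy above the level $N/n$, whatever the spectrum.

**Theorem 2.** *There is a constant $C$, depending only on $K$, such that the following holds. Suppose Assumptions A, B, and ID hold, $\kappa\ge N/n$, and $\ell\ge C$. Then:*

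*(a) Number of new factors: $\Pr(\widehat s\ne r_b-r_a)\le Ce^{-n/C}$.*

*(b) Break date: If $r_b\ne r_a$, then $\Pr(|\widehat T_0-T_0|\ge n)\le CTe^{-n/C}$.*

*(c) Number of new loading directions: Suppose in addition that $M=I$, that $\Lambda_a\Lambda_a'+\Lambda_b\Lambda_b'=\Lambda_+\Lambda_+'$ for an $N\times r_+$ matrix $\Lambda_+$, and that Assumption ID also holds with $\Lambda_+$ in place of $\Lambda_b$. Then*

$$\Pr\big(\mathcal I(\widehat\Sigma_a,\widehat\Sigma_a+\widehat\Sigma_b)\ne r_+-r_a\big)\le Ce^{-n/C}.$$

In the setting of Proposition 1(a), one band suffices, so the changing factors need only a strength of $e^C\kappa$. Part (b) includes the case in which a factor emerges and the old loadings stay fixed, which the dating condition of CLS (their Assumption ID\*) excludes. Part (c) recovers the number of additional pseudo-factors in the pooled sample. Together with part (a), it detects type-1 changes that move the loading space by enough.

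Sub-Gaussian tails can be replaced by more familiar conditions.

**Corollary 1.** *Along any sequence of models with $\ell\to\infty$, we have $\Pr(\widehat s=r_b-r_a)\to1$ in either of the following cases.*

*(a) Assumptions B and ID hold with fixed $K$, $\kappa\ge N/\sqrt n$, and every entry of $\widehat\Sigma_j-\Sigma_j$ has second moment at most $K/n$.*

*(b) The end windows have the form $Z_j=F_j\Lambda_j'+e_j$, where $\|F_j'F_j/n\|$ and $\|(F_j'F_j/n)^{-1}\|$ are $O_p(1)$ and $\|e_j\|^2=O_p(\max(N,n))$. In addition, $\kappa\ge\max(1,N/n)$ and $\Lambda_j'\Lambda_j\succeq\lambda I$.*

Case (b) covers the model of CLS, with $n$ proportional to $T$, $\kappa=\max(1,N/n)$, $\lambda=\sqrt{\kappa N}$, and $J=1$.

### 5.2 Lower Bounds

The models in the next theorem have independent $N(0,\Sigma_j)$ observations and a known break date. They satisfy Assumption A with $K=16$. All representations in it satisfy Assumption B with $K=16$ and $M=I$.

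**Theorem 3.**

*(a) Eigenvalues are not enough. Let $1\le\kappa<\lambda\le N/2$. There are two models in which all bands are clean, one with $s=0$ and one with $s=1$, under which the pre- and post-break sample eigenvalues have the same joint distribution. Each model has representations with different values of $r_a$.*

*(b) The strength level is optimal in order. Let $T_b=T-T_0$ and $1<\lambda\le N/(10T_b)$, and take $\kappa=1$. For every estimator of $s$ there is a model with $\Sigma_j=I+\Lambda_j\Lambda_j'$, $\Lambda_j'\Lambda_j=\lambda I$, and $s\in\{0,1\}$, in which the estimator is wrong with probability at least $3/8$.*

*(c) The overlap condition cannot be dropped. Let $k\ge2$, $\kappa=1$, $\lambda=2^k$, and $N\ge k\lambda$. There is a model with two representations, one with $(r_a,r_b)=(k,k)$ and one with $(r_a,r_b)=(k,k+1)$. Both satisfy $G_j(\lambda)\succeq\lambda I$ and $G_j(\kappa)\succeq\frac12G_j(\lambda)$ for $j=a,b$.*

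Part (a) rules out every procedure that applies an eigenvalue-based criterion to the two subsamples. In part (b) the hard case is to separate a new factor from a change in the loadings of one of many old factors. This requires verifying that no old loading direction has been lost, which a short post-break sample cannot do.

Part (c) matches Proposition 1(b) in order. For fixed $K$ and $\gamma=1/2$, the number of new factors is identified if $r_a+r_b$ is below a small multiple of $\log(\lambda/\kappa)$. It need not be identified once $r_a+r_b$ exceeds $2\log_2(\lambda/\kappa)$.

## 6 Conclusion

Whether a break has created new factors can be decided without knowing how many factors there are. It is enough that, over a sufficiently wide range of strengths, the existing factors are stable up to bounded changes in volatility and overlap little with those that change. The net number of new factors is then an integer invariant of the two covariance matrices, and it can be recovered exactly from strengths of the optimal order.

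Two questions remain open. The best constant in Proposition 1(a) lies between $1/2$ and $0.99$. The band width that our proofs require is also far larger than macroeconomic panels can supply, so the performance of the estimator in samples of that size has yet to be established.

# Appendix

## A Auxiliary Results

In Sections A.1 and A.2 we fix one band $[t_-,t_+]$, with $t_-\ge\kappa$ and $t_+=e^\ell t_-$. We write $S$ for the corresponding map (3.1) and $\nu(dt)=dt/(\ell t)$, which is a probability measure on the band.

### A.1 Stability of the Smoothed Counts

**Lemma 1.** *Let $A$ and $B$ be positive semidefinite.*

*(a) $\|S(A)-S(B)\|\le2\Delta_\kappa(A,B)/\ell$.*

*(b) If $\|M-I\|\le0.01$, then $\|S(MAM')-S(A)\|\le0.05$.*

**Proof of Lemma 1.** (a) Let $\delta=\Delta_\kappa(A,B)$. The inequalities (2.1) remain true when $\kappa$ is replaced by any $t\ge\kappa$. The logarithm is operator monotone (Bhatia, 1997, Chapter V), so $\|\log(A+t)-\log(B+t)\|\le\delta$. Now use the second expression in (3.1).

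(b) Put $W=M^{-1}$, $R=t(A+t)^{-1}$, and $Q=t(A+tWW')^{-1}$. Then $t(MAM'+t)^{-1}=W'QW$.

Since $1.01^{-2}I\preceq WW'\preceq0.99^{-2}I$, we have $0.99^2R\preceq Q\preceq1.01^2R$. As $\|R\|\le1$, this gives $\|Q-R\|\le0.0201$. Since $\|W-I\|\le1/99$, we also have

$$\|W'QW-Q\|\le1.0201\,(2/99+1/99^2)\le0.021 .$$

Hence $\|W'QW-R\|\le0.05$. Integrate with respect to $\nu$ and use $A(A+t)^{-1}=I-R$. □

### A.2 The Effect of Adding Factors

The next lemma shows that factors above a clean band add approximately a projection to $S(\Omega)$, whatever their number and strengths.

**Lemma 2.** *Let $\Lambda$ be $N\times r$ and $G(t)=t\Lambda'(\Omega+t)^{-1}\Lambda$. Suppose $\ell\ge\log2$, $G(t_+)\succeq t_+I$, and $G(t_-)\succeq0.99\,G(t_+)$. Then there is an orthogonal projection $P$ of rank $r$ such that*

$$\|S(\Omega+\Lambda\Lambda')-S(\Omega)-P\|\le0.21+1/\ell,\qquad\|S(\Omega)P\|\le1/\ell .$$

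**Proof of Lemma 2.** The case $r=0$ is trivial. Otherwise, define

$$R_t=t(\Omega+t)^{-1},\quad Y=\Lambda G(t_+)^{-1/2},\quad U_t=R_tY,\quad H_t=Y'R_tY .$$

We write $R_\pm$, $U_\pm$, and $H_\pm$ for the values at $t_\pm$. The matrices $R_t$ commute, increase in $t$, and lie between $0$ and $I$. Therefore, on the band,

$$U_-'U_-\preceq U_t'U_t\preceq H_t\preceq H_+=I,\qquad H_+-H_-\preceq0.01I. \tag{A.1}$$

The Woodbury identity gives

$$S(\Omega+\Lambda\Lambda')-S(\Omega)=\int E_t\,\nu(dt),\qquad E_t=U_t\big(tG(t_+)^{-1}+H_t\big)^{-1}U_t'. \tag{A.2}$$

*Step 1. $U_-$ is almost an isometry.* At an eigenvalue $x>0$ of $\Omega$, the ratio of $R_-(I-R_-)$ to $R_+-R_-$ is

$$\frac{t_-(x+t_+)}{(x+t_-)(t_+-t_-)}\le\frac{t_+}{t_+-t_-}\le2 .$$

At $x=0$ both matrices vanish. Hence

$$R_+-R_-^2=(R_+-R_-)+R_-(I-R_-)\preceq3(R_+-R_-).$$

Multiplying by $Y'$ and $Y$ and using (A.1), we obtain

$$U_-'U_-\succeq0.97I. \tag{A.3}$$

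Let $P_t$ be the orthogonal projection onto the range of $U_t$, and put $P=P_{t_-}$. All these projections have rank $r$.

*Step 2. $E_t$ is close to $P_t$.* The matrix $E_t$ has the same range as $P_t$. Its nonzero eigenvalues are the generalized eigenvalues of $U_t'U_t$ relative to $tG(t_+)^{-1}+H_t$. They are at most one by (A.1). They are at least $0.97/(1+t/t_+)$ by (A.1), (A.3), and $G(t_+)\succeq t_+I$. Thus

$$\|E_t-P_t\|\le0.03+t/t_+ .$$

*Step 3. $P_t$ is close to $P$.* Since $0\preceq R_-\preceq R_t$ and the two matrices commute, $(R_t-R_-)^2\preceq R_t^2-R_-^2$. For every $y\in\mathbb R^r$, (A.1) and (A.3) then give

$$\|U_ty-U_-y\|^2\le\|U_ty\|^2-\|U_-y\|^2\le0.03\|U_ty\|^2 .$$

Hence $\|(I-P)P_t\|\le\sqrt{0.03}$. For orthogonal projections of equal rank, this norm equals $\|P_t-P\|$.

Now $0.03+\sqrt{0.03}\le0.21$ and $\int(t/t_+)\,\nu(dt)\le1/\ell$. Steps 2 and 3 and (A.2) prove the first claim.

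*Step 4. The second claim.* By (3.1), $0\preceq S(\Omega)\preceq\ell^{-1}\log(I+\Omega/t_-)$. These matrices commute with $R_-$, so

$$\|S(\Omega)R_-^{1/2}\|\le\frac1\ell\sup_{v\ge0}\frac{\log(1+v)}{\sqrt{1+v}}=\frac{2}{e\ell}.$$

Moreover, $\|R_-^{1/2}Y\|^2=\|H_-\|\le1$, so $\|S(\Omega)U_-\|\le2/(e\ell)$. By (A.3), $\|S(\Omega)P\|\le2/(e\ell\sqrt{0.97})\le1/\ell$. □

### A.3 Invariance of the Index

**Lemma 3.** *Let $p_a$, $p_b$, and $\omega$ be real symmetric matrices, and let $P_a$ and $P_b$ be orthogonal projections. Put $\eta_j=\|p_j-\omega-P_j\|$ and $\xi_j=\|\omega P_j\|$. If*

$$\eta_a+\eta_b+4\xi_a+4\xi_b<1/2,$$

*then $\operatorname{ind}(p_a,p_b)=\operatorname{rank}P_b-\operatorname{rank}P_a$. In particular, $\operatorname{ind}(p,q)=0$ whenever $\|p-q\|<1/2$.*

**Proof of Lemma 3.** Call a pair $(p,q)$ *regular* if $-1$ is not an eigenvalue of $e^{2\pi\mathrm iq}e^{-2\pi\mathrm ip}$. The index is continuous at regular pairs and is an integer. It is therefore constant along any continuous path of regular pairs.

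If $(p,q)$ is not regular, there is a unit vector $y\in\mathbb C^N$ with $e^{2\pi\mathrm iq}y=-e^{2\pi\mathrm ip}y$. These two points are at distance $\pi$ on the unit sphere. On the other hand, Duhamel's formula shows that, for symmetric $h$ and $h'$ and any unit vector $y$, the curve

$$\tau\mapsto e^{2\pi\mathrm i[(1-\tau)h+\tau h']}y,\qquad\tau\in[0,1], \tag{A.4}$$

lies on the sphere and has length at most $2\pi\|h-h'\|$.

Define $\omega_j=(I-P_j)\omega(I-P_j)$. Then $\|\omega_j-\omega\|\le2\xi_j$. Since $\omega_j$ commutes with $P_j$ and $e^{2\pi\mathrm iP_j}=I$,

$$e^{2\pi\mathrm i(\tau\omega_j+P_j)}=e^{2\pi\mathrm i\tau\omega_j}\quad\text{for all real }\tau. \tag{A.5}$$

First consider the path

$$p_j(\tau)=\omega_j+P_j+\tau(p_j-\omega_j-P_j),\qquad\tau\in[0,1].$$

For any unit vector $y$, we connect $e^{2\pi\mathrm ip_a(\tau)}y$ to $e^{2\pi\mathrm ip_b(\tau)}y$ by three curves of the form (A.4). They run from $p_a(\tau)$ to $\omega_a+P_a$, from $\omega_a$ to $\omega_b$, and from $\omega_b+P_b$ to $p_b(\tau)$. They join up by (A.5). Their total length is at most

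$$2\pi\big[(\eta_a+2\xi_a)+(2\xi_a+2\xi_b)+(\eta_b+2\xi_b)\big]<\pi .$$

Hence every pair $(p_a(\tau),p_b(\tau))$ is regular.

Next consider the path $(\tau\omega_a+P_a,\ \tau\omega_b+P_b)$ for $\tau\in[0,1]$. It is regular by (A.4), (A.5), and $\|\omega_a-\omega_b\|<1/2$. Combining the two paths gives

$$\operatorname{ind}(p_a,p_b)=\operatorname{ind}(P_a,P_b)=\operatorname{tr}P_b-\operatorname{tr}P_a .$$

For the last claim, take $\omega=p$ and $P_a=P_b=0$. □

### A.4 Sample Covariance Matrices

The next lemma combines standard arguments: the quadratic form bound of Hsu, Kakade, and Zhang (2012), and a small-ball lower bound in the spirit of Koltchinskii and Mendelson (2015).

**Lemma 4.** *There is $\delta_1=\delta_1(K)$ such that, under Assumption A and for $\kappa\ge N/n$, every window $Z$ in regime $j$ satisfies*

$$\Pr\big(\Delta_\kappa(Z'Z/n,\Sigma_j)>\delta_1\big)\le(K+1)e^{-n/(2K)} .$$

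**Proof of Lemma 4.** Write $\Sigma=\Sigma_j$ and $\widehat\Sigma=Z'Z/n$. Define $c_1$ by $2Kc_1\log(1+46K)=1/(2K)$. Put

$$\kappa_1=N/(c_1n),\qquad D=(\Sigma+\kappa_1)^{-1/2},\qquad V=D\Sigma D .$$

Then $V\preceq I$ and $\operatorname{tr}V\le Kc_1n\le n$.

*Upper bound.* Fix a unit vector $u\in\mathbb R^n$, and let $\zeta=DZ'u$. Assumption A(i) gives $\mathbb Ee^{b'\zeta}\le e^{Kb'Vb/2}$ for every $b$. For an independent standard normal vector $g$,

$$\mathbb Ee^{\|\zeta\|^2/(4K)}=\mathbb Ee^{g'\zeta/\sqrt{2K}}\le\mathbb Ee^{g'Vg/4}=\det(I-V/2)^{-1/2}\le e^{n/2}.$$

Thus $\Pr(\|\zeta\|^2>16Kn)\le e^{-3.5n}$. Take a union bound over a $1/2$-net of the unit sphere, which has at most $5^n$ points. With probability at least $1-e^{-n}$, we obtain $\|ZD\|^2\le64Kn$, that is,

$$\widehat\Sigma\preceq64K(\Sigma+\kappa_1). \tag{A.6}$$

*Lower bound.* Let $L$ be the span of the eigenvectors of $\Sigma$ with eigenvalues above $\kappa_1$. Then $\dim L\le2\operatorname{tr}V\le2Kc_1n$.

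Equip $L$ with the norm $(w'\Sigma w)^{1/2}$ and take a $1/(23K)$-net of its unit sphere. The net can be chosen with at most $(1+46K)^{\dim L}\le e^{n/(2K)}$ points. By Assumption A(ii), all of them satisfy $w'\widehat\Sigma w\ge1/K$, except with probability $Ke^{-n/(2K)}$.

On $L$, (A.6) gives $w'\widehat\Sigma w\le128K\,w'\Sigma w$. Since $\sqrt{128}/23<1/2$, the triangle inequality yields

$$w'\widehat\Sigma w\ge w'\Sigma w/(4K)\quad\text{for all }w\in L .$$

Write a general vector as $w=w_1+w_2$, with $w_1\in L$ and $w_2\perp L$. By (A.6), $w_2'\widehat\Sigma w_2\le128K\kappa_1\|w\|^2$. Hence

$$w'\Sigma w\le4Kw_1'\widehat\Sigma w_1+\kappa_1\|w\|^2\le8Kw'\widehat\Sigma w+(1024K^2+1)\kappa_1\|w\|^2. \tag{A.7}$$

Because $\kappa_1\le\kappa/c_1$, (A.6) and (A.7) prove the lemma. □

## B Proof of Results in Sections 2 and 5

**Proof of Proposition 1.** The matrix $G_j(t)/t$ decreases in $t$. Hence $G_j(\lambda)\succeq\lambda I$ implies the first condition in (2.4) for every band. Since $G_j(t)$ increases in $t$, case (a) implies the second condition for every band.

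In case (b), suppose the second condition fails in band $i$ for regime $j$. Then $\log\det G_j$ increases by more than $\log(1/0.99)>0.01$ across that band. Its total increase over $[\kappa,\lambda]$ is at most $r_j\log(1/\gamma)$. Therefore at most $100(r_a+r_b)\log(1/\gamma)<J/2$ bands are not clean.

For the last claim, represent the column space of $\Lambda_j$ as that of an $N\times r_j$ standard normal matrix $\Xi$. Let $Q=\Omega(\Omega+\kappa)^{-1}$ and $x=\sqrt{cN}$. Gordon's (1985) inequalities and Gaussian concentration give

$$\|Q^{1/2}\Xi\|\le\sqrt{\operatorname{tr}Q}+\sqrt{r_j}+x,\qquad\sigma_{\min}(\Xi)\ge\sqrt N-\sqrt{r_j}-x,$$

with probability at least $1-2e^{-x^2/2}$. For a small universal $c$, these bounds imply $\Lambda_j'Q\Lambda_j\preceq0.01\Lambda_j'\Lambda_j$. It follows that $G_j(\kappa)\succeq0.99\Lambda_j'\Lambda_j\succeq0.99\,G_j(\lambda)$. □

**Proof of Theorem 1.** Fix a clean band $i$ and put $\omega=S_i(\Omega)$. Lemma 2 provides projections $P_a$ and $P_b$, of ranks $r_a$ and $r_b$, with $\|\omega P_j\|\le1/\ell$. By Lemmas 1 and 2,

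$$\|S_i(A)-\omega-P_a\|\le0.21+\frac{1+2\delta}{\ell},\qquad\|S_i(B)-\omega-P_b\|\le0.26+\frac{1+2\delta}{\ell}.$$

The sum in Lemma 3 is therefore at most

$$0.47+\frac{10+4\delta}{\ell}\le0.495 .$$

Hence $\operatorname{ind}(S_i(A),S_i(B))=r_b-r_a$. More than half of the bands are clean, so the median takes the same value. □

**Proof of Theorem 2.** Let $\delta=\delta_1+\log K$. Choose $C\ge400(1+\delta+\log2)$, and large enough to absorb the constants in Lemma 4.

(a) Apply Lemma 4 to the two end windows. By the triangle inequality, $A=\widehat\Sigma_a$ and $B=\widehat\Sigma_b$ then satisfy the conditions of Theorem 1.

(b) Except with probability $CTe^{-n/C}$, the bound in Lemma 4 holds for all windows that lie within one regime. Work on this event. If $|t-T_0|\ge n$, the two windows in (3.4) belong to the same regime, so the criterion is at most $2\delta_1$.

At $t=T_0$, the proof of Theorem 1 shows that a clean band has index $r_b-r_a\ne0$. By the last claim of Lemma 3,

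$$\|S_i(\widehat\Sigma(T_0))-S_i(\widehat\Sigma(T_0+n))\|\ge1/2 .$$

By Lemma 1(a), the criterion at $T_0$ is at least $\ell/4>2\delta_1$. Hence $|\widehat T_0-T_0|<n$.

(c) On the event used in (a), adding the inequalities (2.1) for the two windows gives

$$\Delta_\kappa(\widehat\Sigma_a+\widehat\Sigma_b,\ \Omega+\Lambda_+\Lambda_+')\le\delta+\log2 .$$

Apply Theorem 1 with $\Lambda_+$ in place of $\Lambda_b$. □

**Proof of Corollary 1.** (a) Bounding the operator norm by the Frobenius norm gives $\|\widehat\Sigma_j-\Sigma_j\|=O_p(N/\sqrt n)$. For positive semidefinite matrices,

$$\Delta_\kappa(A,B)\le\log(1+\|A-B\|/\kappa).$$

Hence the conditions of Theorem 1 hold with $\delta=O_p(1)$, and $\ell\ge400(1+\delta)$ with probability approaching one.

(b) For every $w$, we have $\big|\,\|Z_jw\|-\|F_j\Lambda_j'w\|\,\big|\le\|e_j\|\,\|w\|$. Since $\|e_j\|^2/n=O_p(\kappa)$, it follows that $\Delta_\kappa(\widehat\Sigma_j,\Lambda_j\Lambda_j')=O_p(1)$. Take $\Omega=0$ and $M=I$. Then $G_j(t)=\Lambda_j'\Lambda_j$, all bands are clean, and Theorem 1 applies. □

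**Proof of Theorem 3.** In each construction below, $\operatorname{tr}\Sigma_j\le3N$. Assumption A then holds with $K=16$ by the Gaussian example in Section 2.1.

*Part (a).* Let $k=\lceil\log_2N\rceil$ and $\mu_i=2^{-i}N$, so that $\mu_k\le1$. Take orthonormal vectors $v_0,\ldots,v_k$ and set

$$\Omega=\sum_{i=1}^k\mu_iv_iv_i',\qquad\Sigma_a=I+\Omega .$$

The two post-break covariance matrices are

$$\Sigma_b^{(0)}=I+2\Omega,\qquad\Sigma_b^{(1)}=I+\Omega+Nv_0v_0'-\mu_kv_kv_k' .$$

The first model satisfies Assumption B with $r_a=r_b=0$. The second satisfies it with $r_a=0$ and $\Lambda_b=\sqrt Nv_0$. Since $\Omega v_0=0$, we have $G_b(t)=N$ for all $t$, so every band is clean.

Both post-break matrices have eigenvalues $1+\mu_0,\ldots,1+\mu_{k-1}$, with all others equal to one. The two subsamples are independent, and the law of Gaussian sample eigenvalues depends only on the population eigenvalues. This proves the first claim.

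Finally, $\mu_1=N/2\ge\lambda$. Moving the column $\sqrt{\mu_1}v_1$ from the background into both loading matrices therefore preserves all assumptions and raises $r_a$ and $r_b$ by one.

*Part (b).* We use the second moment method, as in Cai, Ma, and Wu (2015). Let $m=10T_b<N$. Let $P$ be the projection onto a fixed $m$-dimensional subspace, and let $w$ be a unit vector orthogonal to that subspace. Set $\Sigma_a=I+\lambda P$. For a unit vector $v$ in the range of $P$, consider

$$\Sigma_b^{(1)}=I+\lambda(P+ww'),\qquad\Sigma_b^{(v)}=I+\lambda(P-vv'+ww').$$

The first model has $s=1$ and the others have $s=0$. They differ only in the post-break coordinates in the range of $P$. After rescaling, these coordinates have covariance matrices $I_m$ and $I_m-hvv'$, where $h=\lambda/(1+\lambda)$.

Let $L_v$ be the likelihood ratio of model $v$ to model 1. A Gaussian integral gives

$$\mathbb E_1L_vL_{\tilde v}=\big(1-h^2(v'\tilde v)^2\big)^{-T_b/2}.$$

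For independent uniform $v$ and $\tilde v$, the variable $(v'\tilde v)^2$ has the $\operatorname{Beta}(1/2,(m-1)/2)$ distribution. Put $x=(m-1)/2$ and $x'=(m-1-T_b)/2$. The $\chi^2$ divergence of the uniform mixture over $v$ from model 1 satisfies

$$1+\chi^2\le\frac{\Gamma(x')\,\Gamma(x+\frac12)}{\Gamma(x'+\frac12)\,\Gamma(x)}\le\frac{\sqrt{x(x'+\frac12)}}{x'}\le\frac{m}{m-T_b-1}\le\frac54 .$$

The second step uses Wendel's (1948) bounds $x/\sqrt{x+1/2}\le\Gamma(x+1/2)/\Gamma(x)\le\sqrt x$.

The total variation distance is thus at most $1/4$. The error probabilities under model 1 and under the mixture sum to at least $3/4$, so one of the models has error probability at least $3/8$.

*Part (c).* Let $\mu_i=2^{k+1-i}$ for $i=1,\ldots,k$, so that $\mu_1=\lambda$ and $\mu_k=2$. Take orthonormal vectors $e_1,\ldots,e_k,f_1,\ldots,f_k$ and set

$$\Sigma_a=I+\sum_{i=1}^k(\mu_ie_ie_i'+\lambda f_if_i'),\qquad\Sigma_b=I+\sum_{i=1}^k(\mu_if_if_i'+\lambda e_ie_i').$$

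Both representations use $\Lambda_a=\sqrt{2\lambda}\,(f_1,\ldots,f_k)$. The first has

$$\Omega=\sum_{i=1}^k\mu_i(e_i+f_i)(e_i+f_i)',\qquad\Lambda_b=\sqrt{2\lambda}\,(e_1,\ldots,e_k).$$

The second has

$$\Omega=\sum_{i=1}^{k-1}\mu_i(e_i+f_{i+1})(e_i+f_{i+1})',\qquad\Lambda_b=\sqrt{2\lambda}\,(e_1,\ldots,e_k,f_1).$$

In both cases, the columns of each loading matrix lie in mutually orthogonal invariant subspaces of $\Omega$. Each column has at least half of its squared length in the kernel of $\Omega$. Hence $G_j(t)$ is diagonal with entries in $[\lambda,2\lambda]$ for every $t$, which gives the stated inequalities for $G_j$.

It remains to check Assumption B. For a vector $w$, write $x_i=e_i'w$ and $y_i=f_i'w$. In the second representation, the quadratic forms of $\Omega+\Lambda_j\Lambda_j'+1$ are

$$q_a=\|w\|^2+\sum_{i<k}\mu_i(x_i+y_{i+1})^2+2\lambda\sum_{i\le k}y_i^2,$$

$$q_b=\|w\|^2+\sum_{i<k}\mu_i(x_i+y_{i+1})^2+2\lambda\sum_{i\le k}x_i^2+2\lambda y_1^2 .$$

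We use the inequalities $(x+y)^2\le2x^2+2y^2$ and $x^2\le2(x+y)^2+2y^2$. Together with $\mu_i=2\mu_{i+1}\le\lambda$, $\mu_1=\lambda$, and $\mu_k=2$, they give

$$q_j/4\le w'(\Sigma_j+1)w\le4q_j,\qquad j=a,b.$$

The same two inequalities, applied to $(x_i+y_i)^2$, give these bounds for the first representation. Thus both representations satisfy Assumption B. □
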